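\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ks}{K_{\mathrm{succ}}}
\newcommand{\flow}{f_{\mathrm{low}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Complexity Proof for the Sub-sampled Tensor Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
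\maketitle

\begin{abstract}
\noindent We give a short proof of the complexity bound of Lucchi and Kohler: with high probability, their sub-sampled tensor method produces an approximate third-order critical point of a non-convex finite sum within $\bigO(\max(\epsilon_1^{-4/3},\epsilon_2^{-2},\epsilon_3^{-4}))$ iterations. A single scalar quartic dominates the error of the sampled Taylor model together with its derivatives. Consequently, long steps keep the regularization parameter bounded, and the first short step ends at an approximate critical point. The only result we quote is Hoeffding's inequality for real numbers. The original statement needs corrections, concerning the point returned and the tolerance that defines flat directions, and we justify them by examples.
\end{abstract}

\section{Introduction}

Given smooth and possibly non-convex losses $f_1,\dots,f_N$, we study the problem
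\begin{equation}
\min_{\x\in\R^d}\ f(\x):=\frac1N\sum_{i=1}^N f_i(\x).
\end{equation}
For large $N$ it is natural to estimate the derivatives of $f$ from random batches. The sub-sampled tensor method (STM) of \citet{LK} does this for the first three derivatives, and then approximately minimizes the resulting Taylor polynomial plus an adaptively weighted quartic penalty. Their main theorem bounds the number of iterations needed for first-, second- and third-order accuracies $\epsilon_1,\epsilon_2,\epsilon_3$ by $\bigO(\max(\epsilon_1^{-4/3},\epsilon_2^{-2},\epsilon_3^{-4}))$.

Their analysis follows the usual plan for adaptive regularization. It bounds the step from below once for each criticality measure, bounds the regularization parameter by a further case analysis, and derives three estimates for the decrease of $f$. This takes eight lemmas, in addition to matrix and tensor concentration inequalities for each of two sampling schemes.

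Our contribution is a proof that needs one lemma in place of the eight. We fix a length $r$ and tie all sampling tolerances to it. The sampled model then obeys the error bounds of an \emph{exact} Taylor model, with $\|\s\|$ replaced by $\|\s\|+r/3$ (Lemma~\ref{lem:error}). For steps longer than $r$ this changes only a constant, so such steps can be counted without reference to any criticality measure. For a step of length at most $r$, the same bound gives all three orders of criticality at once (Theorem~\ref{th:main}). One scalar inequality supplies the batch sizes for all three derivatives, with or without replacement.

The smoothness assumptions, the subproblem condition, the update rules and the rate are those of \citet{LK}. Taken literally, however, their statement fails in two respects. One must be allowed to return the last trial point, and the tolerance defining flat directions must be slightly larger for the model than for $f$. Section~\ref{sec:main} compares the two statements in detail, and Appendix~\ref{app} gives the counterexamples. All our comments refer to the arXiv text of their paper.

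\section{Related work}

\paragraph{High-order models.}
\citet{Birgin} extended cubic regularization \citep{NP,CGT11} to Taylor models of any degree. The shortest analysis we know that goes beyond first-order criticality for these adaptive methods is that of \citet{CGTconcise}. It assumes exact derivatives, stops at second order, and proves a separate step-length lemma for each order. From these papers we take the standard estimate of the acceptance ratio and the count of unsuccessful iterations. \citet{CGTsharp} and, with inexact evaluations, \citet{Bellavia} reach arbitrary order using a different optimality measure. They already distinguish long from short steps. The algorithm of \citet{Bellavia} refines its derivative estimates in an inner loop, which STM does not do.

\paragraph{Sub-sampled derivatives.}
Sampled cubic regularization was analyzed by \citet{KL}, \citet{Xu} and \citet{Trip}. Closest to our argument is \citet{Wang}, where a cubic method with a fixed regularization parameter has tolerances tied to a threshold length and stops once its steps fall below that length. We borrow this idea, and observe that it also gives the bound on the adaptive parameter, which is the delicate point for STM. \citet[Lemmas 1 and 2]{Agafonov} bound the error of an inexact Taylor model by a sum with one term per derivative. Our tolerances are chosen to make such sums perfect powers.

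\paragraph{Tensor concentration.}
Like \citet{LK}, we use the standard device of controlling a random tensor on a net of the sphere \citep{Nguyen,TS}. We round one argument at a time, as in work on approximating tensor norms \citep{He}, and claim no novelty for this step.

\section{Formulation}

\subsection{Notation \& Assumptions}

A tensor $A$ of order $p$ is a $p$-linear form on $\R^d$. Its norm $\|A\|$ is the maximum of $A[\bu_1,\dots,\bu_p]$ over Euclidean unit vectors, and $A[\s]^p$ stands for $A[\s,\dots,\s]$. For $p=0$ the norm is the absolute value.

\begin{assumption}\label{as}
Each $f_i$ is $C^3$, and $\nabla^jf_i$ is Lipschitz with constant $L_j>0$ for $j=0,\dots,3$. The function $f$ is bounded below by $\flow$.
\end{assumption}

This assumption is in force throughout. It gives $\|\nabla^jf_i(\x)\|\le L_{j-1}$ for $j=1,2,3$, and it makes $\nabla^3f$ Lipschitz with constant $L:=L_3$.

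\subsection{Sub-sampled surrogate model}

At iteration $k$, and for each $j=1,2,3$, let $D_k^j$ be the mean of $\nabla^jf_i(\x_k)$ over a fresh uniform batch of $n_j$ indices. The model is
\begin{equation}
m_k(\s)=\phi_k(\s)+\frac{\sigma_k}{4}\|\s\|^4,
\qquad
\phi_k(\s)=f(\x_k)+\sum_{j=1}^3\frac1{j!}D_k^j[\s]^j .
\end{equation}
We express the required accuracy through a length $r>0$, to be chosen in Theorem~\ref{th:main}.

\begin{condition}\label{c:samp}
For $j=1,2,3$,
\[
\|D_k^j-\nabla^jf(\x_k)\|\le\tau_j:=\frac{L}{(4-j)!}\Big(\frac r3\Big)^{4-j}.
\]
\end{condition}

\subsection{Algorithm}

\paragraph{Approximate model minimization}
For a $C^3$ function $h$, the set of $\zeta$-flat directions at $\x$ is
\[
Z_h^\zeta(\x)=\{\y:\|\y\|=1,\ |\nabla^2h(\x)[\y]^2|\le\zeta\}.
\]
With the convention $\max\emptyset=0$, the criticality measures are
\begin{gather*}
\chi_{h,1}(\x)=\|\nabla h(\x)\|,\qquad
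\chi_{h,2}(\x)=\max\big(0,-\lambda_{\min}(\nabla^2h(\x))\big),\\
\chi_{h,3}^\zeta(\x)=\max_{\y\in Z_h^\zeta(\x)}|\nabla^3h(\x)[\y]^3|.
\end{gather*}
The subproblem has fixed parameters $\theta>0$ and $\zeta\ge0$, and we write $\chi_{m_k,3}$ for $\chi_{m_k,3}^\zeta$. As in \citet{LK}, the subproblem solver is assumed to deliver the following.

\begin{condition}\label{c:step}
The step satisfies $m_k(\s_k)<m_k(\zero)$ and $\chi_{m_k,j}(\s_k)\le\theta\|\s_k\|^{4-j}$ for $j=1,2,3$.
\end{condition}

\paragraph{Termination criterion}
Call a step \emph{long} if $\|\s_k\|>r$ and \emph{short} otherwise. Algorithm~\ref{alg} is STM, stopped at its first short step. The test uses no derivatives and has no effect on the earlier iterations. An iteration with a long step is \emph{successful} if $\rho_k\ge\eta_1$.

\begin{algorithm}[ht]
\caption{STM, stopped at the first short step}\label{alg}
\begin{algorithmic}[1]
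\STATE \textbf{Input:} $\x_0$, $r>0$, $0<\gamma_1<1<\gamma_2<\gamma_3$, $0<\eta_1<\eta_2<1$, $\sigma_0\ge\sigma_{\min}>0$.
\FOR{$k=0,1,\dots$}
\STATE Draw the batches, form $m_k$, and compute $\s_k$ satisfying Condition~\ref{c:step}.
\STATE If $\|\s_k\|\le r$, return the final iterate $\x^*=\x_k+\s_k$.
\STATE Let $\rho_k=\big(f(\x_k)-f(\x_k+\s_k)\big)\big/\big(f(\x_k)-\phi_k(\s_k)\big)$.
\STATE Put $\x_{k+1}=\x_k+\s_k$ if $\rho_k\ge\eta_1$, and $\x_{k+1}=\x_k$ otherwise.
\STATE Choose
$\sigma_{k+1}\in\begin{cases}
[\max(\sigma_{\min},\gamma_1\sigma_k),\,\sigma_k]&\text{if }\rho_k>\eta_2,\\
{}[\sigma_k,\,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k\le\eta_2,\\
{}[\gamma_2\sigma_k,\,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.
\end{cases}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Fulfilling the sampling conditions}

We use the following inequality of \citet[Theorem 2 and Section 6]{Hoeffding}. Let $\bar X$ be the mean of $n$ uniform draws, \emph{with or without} replacement, from a finite list of numbers in $[-M,M]$ with mean $\mu$. Then
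\begin{equation}\label{eq:hoeffding}
P(\bar X-\mu\ge t)\le\exp\big(-nt^2/(2M^2)\big)\qquad(t>0).
\end{equation}

\begin{lemma}\label{lem:conc}
Draw $n$ tensors in either way from a finite list of tensors of order $p\ge1$ and norm at most $M$. Let $E$ be the sample mean minus the mean of the list. Then, for $\tau>0$,
\[
P(\|E\|>\tau)\le(1+2\sqrt p)^{pd}\exp\big(-n\tau^2/(8M^2)\big).
\]
\end{lemma}

\begin{proof}
Let $V$ be a maximal set of unit vectors at pairwise distances greater than $\alpha=p^{-1/2}$. The balls of radius $\alpha/2$ around them are disjoint and lie in a ball of radius $1+\alpha/2$, so $|V|\le(1+2\sqrt p)^d$. By maximality, each unit vector $\bu$ is within $\alpha$ of some $\bv\in V$, that is, $\bu^\top\bv\ge1-\frac1{2p}$. Hence every linear form attains at least $1-\frac1{2p}$ times its norm on $V$. Take unit vectors at which $E$ attains its norm and replace them, one at a time, by the best element of $V$. This gives $\bv_1,\dots,\bv_p\in V$ with
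\[
E[\bv_1,\dots,\bv_p]\ge\big(1-\tfrac1{2p}\big)^p\|E\|\ge\tfrac12\|E\|.
\]
Now apply \eqref{eq:hoeffding} with $t=\tau/2$ to each of the $|V|^p$ tuples and add the probabilities.
\end{proof}

Since $(1+2\sqrt3)^3<e^5$, applying the lemma to the three derivatives shows that Condition~\ref{c:samp} fails with probability at most $\beta\in(0,1)$, conditionally on the past, as soon as
\begin{equation}\label{eq:sizes}
n_j\ge\bar n_j:=\frac{8L_{j-1}^2}{\tau_j^2}\Big(5d+\log\frac3\beta\Big)\qquad(j=1,2,3).
\end{equation}
Without replacement $n_j\ge\min(N,\bar n_j)$ is enough, because a full batch has no error.

\section{Worst-case complexity analysis}

We first bound the model error and its derivatives. The bound on the error itself will handle the long steps, and the bounds on its derivatives will handle the short one.

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:error}
Under Condition~\ref{c:samp}, the error $e(\s)=f(\x_k+\s)-\phi_k(\s)$ satisfies
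\[
\|\nabla^je(\s)\|\le\frac{L}{(4-j)!}\Big(\|\s\|+\frac r3\Big)^{4-j}
\qquad(\s\in\R^d,\ j=0,1,2,3).
\]
\end{lemma}

\begin{proof}
The right-hand side is $\psi^{(j)}(\|\s\|)$, where $\psi(t)=\frac L{24}(t+\frac r3)^4$. At $\s=\zero$ the claim is Condition~\ref{c:samp} together with $e(\zero)=0$. The case $j=3$ follows because $\nabla^3e$ is $L$-Lipschitz. If the claim holds for $j+1$, then integration along the segment from $\zero$ to $\s$ gives
\[
\|\nabla^je(\s)\|\le\psi^{(j)}(0)+\int_0^{\|\s\|}\psi^{(j+1)}(t)\,dt=\psi^{(j)}(\|\s\|).\qedhere
\]
\end{proof}

\subsection{Main result}\label{sec:main}

The following constants do not depend on the target accuracies:
\[
\sigma_{\max}=\max\Big(\sigma_0,\frac{2\gamma_3L}{3(1-\eta_2)}\Big),
\qquad
c_j=\theta+\frac{3L+6\sigma_{\max}}{(4-j)!}\quad(j=1,2,3).
\]

\begin{theorem}[Worst-case complexity]\label{th:main}
Given $\epsilon_1,\epsilon_2,\epsilon_3>0$ and $\delta\in(0,1)$, let $r=\min_j(\epsilon_j/c_j)^{1/(4-j)}$ and
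\begin{align*}
\Ks&=\frac{4(f(\x_0)-\flow)}{\eta_1\sigma_{\min}}
\max\Big(\big(c_1/\epsilon_1\big)^{4/3},\big(c_2/\epsilon_2\big)^{2},\big(c_3/\epsilon_3\big)^{4}\Big),\\
K&=1+\Big\lfloor\frac{\Ks\log(\gamma_2/\gamma_1)+\log(\sigma_{\max}/\sigma_0)}{\log\gamma_2}\Big\rfloor .
\end{align*}
Use the batch sizes \eqref{eq:sizes} with $\beta=\delta/K$, or any others for which Condition~\ref{c:samp} fails with conditional probability at most $\delta/K$ per iteration. Then, with probability at least $1-\delta$, Algorithm~\ref{alg} stops within $K$ iterations, at most $\Ks$ of them successful, and
\begin{equation}\label{eq:concl}
\chi_{f,1}(\x^*)\le\epsilon_1,\qquad
\chi_{f,2}(\x^*)\le\epsilon_2,\qquad
\chi_{f,3}^{\zeta-\epsilon_2}(\x^*)\le\max_{\y\in\M}|\nabla^3f(\x^*)[\y]^3|\le\epsilon_3,
\end{equation}
where $\M=Z_{m_k}^\zeta(\s_k)$ is the set of flat directions of the last model.
\end{theorem}

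\begin{proof}
By a union bound, with probability at least $1-\delta$ Condition~\ref{c:samp} holds at every iteration $k<K$ that is executed. We work on this event.

\emph{Long steps.} Let $k<K$ and $\|\s_k\|>r$. Lemma~\ref{lem:error} gives $|e(\s_k)|\le\frac L{24}(\frac43\|\s_k\|)^4<\frac L6\|\s_k\|^4$. The model decrease in Condition~\ref{c:step} gives $f(\x_k)-\phi_k(\s_k)\ge\frac{\sigma_k}4\|\s_k\|^4$. Therefore
\[
1-\rho_k=\frac{e(\s_k)}{f(\x_k)-\phi_k(\s_k)}<\frac{2L}{3\sigma_k}.
\]
So $\sigma_k$ can increase only when $\sigma_k<\frac{2L}{3(1-\eta_2)}$, and then by a factor of at most $\gamma_3$. It therefore stays in $[\sigma_{\min},\sigma_{\max}]$.

Suppose that the first $k\le K$ steps are long and that $S$ of them are successful. Each success lowers $f$ by at least $\eta_1\sigma_{\min}r^4/4$. The maximum in $\Ks$ equals $r^{-4}$, so $S\le\Ks$. The update rule gives $\sigma_0\gamma_1^S\gamma_2^{k-S}\le\sigma_k\le\sigma_{\max}$, and taking logarithms yields $k\le K-1$. Hence the first short step occurs at some $k<K$, and $\sigma_k\le\sigma_{\max}$ there.

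\emph{The short step.} The function $q(\s)=\frac14\|\s\|^4$ has $\nabla q(\s)=\|\s\|^2\s$, $\nabla^2q(\s)=\|\s\|^2I+2\s\s^\top$ and
\[
\nabla^3q(\s)[\bu,\bv,\bw]=2\big((\s^\top\bu)(\bv^\top\bw)+(\s^\top\bv)(\bu^\top\bw)+(\s^\top\bw)(\bu^\top\bv)\big).
\]
Thus $\|\nabla^jq(\s)\|\le6\|\s\|^{4-j}/(4-j)!$ for $j=1,2,3$. We have $f(\x_k+\s)-m_k(\s)=e(\s)-\sigma_kq(\s)$. Since $\|\s_k\|\le r$ and $(4/3)^3<3$, Lemma~\ref{lem:error} gives
\begin{equation}\label{eq:close}
\|\nabla^jf(\x^*)-\nabla^jm_k(\s_k)\|\le\frac{3L+6\sigma_{\max}}{(4-j)!}\,r^{4-j}\le\epsilon_j-\theta r^{4-j}
\qquad(j=1,2,3).
\end{equation}
The maps $A\mapsto\|A\|$, $A\mapsto\max(0,-\lambda_{\min}(A))$ and $A\mapsto\max_{\y\in\M}|A[\y]^3|$, on symmetric tensors of order $1$, $2$ and $3$ respectively, are $1$-Lipschitz. By Condition~\ref{c:step}, the $j$-th map is at most $\theta r^{4-j}$ at $\nabla^jm_k(\s_k)$. By \eqref{eq:close}, it is then at most $\epsilon_j$ at $\nabla^jf(\x^*)$. Finally, \eqref{eq:close} with $j=2$ gives $Z_f^{\zeta-\epsilon_2}(\x^*)\subseteq\M$. This proves \eqref{eq:concl}.
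\end{proof}

To obtain $\chi_{f,3}^{\zeta'}(\x^*)\le\epsilon_3$ for a prescribed $\zeta'\ge0$, solve the subproblems with $\zeta=\zeta'+\epsilon_2$. Neither the iteration bounds nor the batch sizes depend on $\zeta$.

\begin{remark}
The proof uses less than Condition~\ref{c:step}. A long step only has to satisfy $m_k(\s_k)\le m_k(\zero)$, and the short step only $\chi_{m_k,j}(\s_k)\le\theta r^{4-j}$.
\end{remark}

\paragraph{Relation to the original statement}
Three points of interpretation arise in \citet{LK}. In each case Theorem~\ref{th:main} follows a reading present in their text, and Appendix~\ref{app} rules out the stronger one.
\begin{enumerate}
\item[(a)] Their theorem speaks of an iterate, but their bound on $\sigma_k$ assumes that no trial point $\x_k+\s_k$, accepted or not, is critical before termination. We return the last trial point without a ratio test.
\item[(b)] They define the third-order measures of $f$ and $m_k$ with the same $\zeta$, but their proof evaluates both on $\M$. We prove that bound on $\M$, and deduce one for the flat directions of $f$ with margin $\epsilon_2$.
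\item[(c)] Their sampling condition asks for sufficiently small constants, while their lemmas insert the values $\frac14,\frac14,\frac12$. Our constants depend on $L$ and on the parameters of the algorithm.
\end{enumerate}

\paragraph{Sample sizes}
Put $\epsilon=\min(\epsilon_1,\epsilon_2^{3/2},\epsilon_3^3)$. Then $r$ has order $\epsilon^{1/3}$, so $\tau_1,\tau_2,\tau_3$ have orders $\epsilon,\epsilon^{2/3},\epsilon^{1/3}$. The sampling condition of \citet{LK}, with small enough constants independent of $\epsilon$, therefore implies Condition~\ref{c:samp}.\footnote{They state the third tolerance as $\|A[\s,\s,\cdot]\|\le\tau\|\s\|^2$ for all $\s$. For symmetric $A$ this is equivalent to $\|A\|\le\tau$, because $A[\cdot,\cdot,\y]$ is a symmetric matrix.} The sizes $\bar n_j$ have their orders $\epsilon^{-2},\epsilon^{-4/3},\epsilon^{-2/3}$, up to logarithms and a factor $d$. Their finite-population form follows from $\min(N,\bar n_j)\le2(1/\bar n_j+1/N)^{-1}$, with no need for a Serfling inequality. For $j\le2$ the matrix inequalities that they quote give $\log d$ in place of $d$, and Theorem~\ref{th:main} covers those batch sizes too.

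\paragraph{Constants}
Our $\sigma_{\max}$ is at most the value stated by \citet{LK}. (Their derivation of that value divides by a quantity $(1-\eta_2)\epsilon-8\xi$ which is negative, since their $\xi$ exceeds $\epsilon/4$.) In their notation, their bound on successful iterations has $2\kappa_s$ and $2\kappa_{s,2}$ where ours has $c_1$ and $c_2$. Their third constant contains two slips: $\|\nabla^3q(\s)\|$ is taken as $\|\s\|/2$ instead of $6\|\s\|$, and a fourth power is omitted. After correction, it has $2(L+6\sigma_{\max}+\theta)$ where ours has $c_3$. Since $L\le\frac32\sigma_{\max}$, each $c_j$ is at most its counterpart.

\section{Conclusion}

Once the sampling tolerances are the derivatives of one quartic, sub-sampling affects the Taylor error bounds only by adding $r/3$ to the step length. The complexity of STM then follows by counting the long steps and inspecting the first short one. Like the original theorem, this is a bound on outer iterations. It does not address the cost of solving the non-convex quartic subproblem.

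\appendix
\part*{Appendix}

\section{Counterexamples to the stronger readings}\label{app}

These examples are not used in the proof. In each, the iteration runs without the stopping test. Each polynomial is understood to be multiplied by a smooth compactly supported function equal to $1$ on the ball of radius $2$, so that Assumption~\ref{as} holds. We take $\epsilon_3<6$.

\paragraph{(a) Accepted points may never be critical.}
Let $f(x)=x^3$ and $x_0=0$. Let the gradient estimate at $0$ be $-a$, for an arbitrarily small $a\in(0,1]$, and let the other estimates be exact. Take for $s_k$ the positive root of $3s^2+\sigma_ks^3=a$. Then $m_k$ decreases on $[0,s_k]$, $m_k'(s_k)=0$, $s_k\le\sqrt{a/3}$, and
\[
m_k''(s_k)=6s_k+3\sigma_ks_k^2\ge2a/s_k\ge\sqrt{12a}.
\]
So Condition~\ref{c:step} holds whenever $\zeta<\sqrt{12a}$. This includes $\zeta=0$, and also $a$ of order $\epsilon$ and $\zeta$ of order $\epsilon^{2/3}$ for small $\epsilon$. Since $f(s_k)>f(0)$, every step is rejected. The iterates remain at $0$, where the third-order measure equals $6$ for every nonnegative tolerance.

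Uniform sampling can produce this run. Take $\zeta=0$, $a=1/N$, $f_i(x)=x^3-ax$ for $i<N$, and $f_N(x)=x^3+(N-1)ax$. The Lipschitz constants are bounded uniformly in $N$, and any fixed number of draws misses the index $N$ with probability tending to $1$ as $N\to\infty$.

\paragraph{(b) Some margin in $\zeta$ is needed, even with exact derivatives.}
Let $f(u,v)=\frac{\zeta+1}2u^2+\frac\zeta2v^2+v^3$ and $\x_0=(1,0)$. At a point $(u,0)$ with $0<u\le1$, take $\s_k=(-t,0)$, where $t\in(0,u)$ solves $(\zeta+1)(u-t)=\sigma_kt^3$. Then $m_k(\s_k)<m_k(\zero)$, $\nabla m_k(\s_k)=\zero$, and
\[
\nabla^2m_k(\s_k)=\operatorname{diag}(\zeta+1+3\sigma_kt^2,\ \zeta+\sigma_kt^2)\succ\zeta I.
\]
The model has no $\zeta$-flat direction, so Condition~\ref{c:step} holds. All iterates and trial points have the form $(u,0)$ with $0<u\le1$. At each of them the direction $(0,1)$ is $\zeta$-flat for $f$, and $\chi_{f,3}^\zeta=6$. This is an instance of the sensitivity of the Hessian nullspace noted by \citet[Section 4]{CGTconcise}.

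\paragraph{(c) The sampling constants cannot be universal.}
Let $f(x)=-\epsilon_2x^2$ and $x_0=0$. Let the gradient estimate at $0$ be $-a$, for any fixed $a>0$, and let the other estimates be exact. Take for $s_k$ the global minimizer of $m_k$, which is the positive root of $\sigma_ks^3=a+2\epsilon_2s$. As $\sigma_k\to\infty$,
\[
s_k\to0,\qquad m_k''(s_k)=\frac{3a}{s_k}+4\epsilon_2\to\infty,\qquad \rho_k=\frac{\epsilon_2s_k}{a+\epsilon_2s_k}\to0 .
\]
If $\sigma_0$ is large enough, every step therefore satisfies Condition~\ref{c:step} and is rejected, and $\chi_{f,2}=2\epsilon_2$ at all iterates and trial points. The gradient tolerance must thus depend on $\sigma_0$.

\end{document}
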